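# Convergence of Min-Sum-Min Message-Passing with an Explicit Feedback Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-sum-min algorithm of Zhang and Heusdens minimizes a positive definite quadratic function by message-passing, with a weighting factor $s$ that sets the amount of feedback. It is known to converge when $s$ is close enough to 1, but no range of $s$ has been given. We provide one. Let the matrix $J$ have unit diagonal and largest eigenvalue at most $\Lambda$, where $\Lambda\ge2$. Started from zero quadratic parameters, the algorithm converges to the optimal solution whenever
$$1-\frac{2\Lambda-1}{(\Lambda-1)(4\Lambda+1)}\le s<1,$$
with asymptotic convergence factor at most $1-(1-s)\lambda_{\min}(J)/16$. For every integer $\Lambda\ge2$ this threshold is exact: each smaller $s>0$ leads to divergence on some such matrix. We also show that walk-summability of $sI+(1-s)J$, which the earlier analysis assumes, is neither necessary nor sufficient for convergence.

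**Keywords:** quadratic optimization, Gaussian belief propagation, min-sum-min, convergence threshold.

## 1 Introduction

This paper concerns the distributed solution of
$$\min_{x\in\mathbb R^n}\Big(\tfrac12x^\top Jx-h^\top x\Big),\tag{1}$$
where $J$ is symmetric positive definite and is scaled to have unit diagonal. The minimizer is $x^*=J^{-1}h$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $J$, and $\bar R$ for the entrywise absolute value of $I-J$.

The min-sum algorithm, or Gaussian belief propagation, solves (1) if $J$ is *walk-summable*, that is, if $\rho(\bar R)<1$ [4,5]. It can fail on other matrices, and several remedies exist. Johnson, Bickson and Dolev [1] load the diagonal and correct the result in an outer loop. Ruozzi and Tatikonda [6] reweight the messages. They prove convergence of the variances for suitable weights and observe convergence of the means experimentally. Kamper et al. [2] regularize the nodes and obtain convergence under sufficient regularization. Recent work of Watanabe [7] describes the fixed points of the variance equations, in which the means play no role.

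Zhang and Heusdens [9] introduced the single-loop *min-sum-min* algorithm. It penalizes, with weight $s$, the distance from the previous estimate on each edge. Their main result [9, Theorem 1] is that the algorithm converges once $s$ is sufficiently close to 1. The proof is an expansion around $s=1$, and it assumes that $J_s=sI+(1-s)J$ is walk-summable. They point out that they have no fixed range of $s$ with guaranteed convergence, and they tune $s$ heuristically. To our knowledge, no such range has been established since.

We obtain a range and show that it cannot be enlarged at integer values of the spectral bound (see Table 1). For $\Lambda\ge2$, define
$$s_*(\Lambda)=1-\frac{2\Lambda-1}{(\Lambda-1)(4\Lambda+1)}.\tag{2}$$
Every $s\in[s_*(\Lambda),1)$ gives convergence for all $J$ with $\lambda_{\max}\le\Lambda$, whatever the graph and its size. If $\Lambda$ is an integer, no smaller $s>0$ does. Both statements follow from finer ones, expressed in terms of the entries and row norms of $J$ (Theorems 1 and 2).

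**Table 1.** Guarantees for the min-sum-min algorithm when $\lambda_{\max}\le\Lambda$ and $\Lambda\ge2$.

| | Zhang and Heusdens [9] | This paper |
|---|---|---|
| Range of $s$ | unspecified interval ending at 1 | $[s_*(\Lambda),1)$ |
| Walk-summability of $J_s$ | assumed | not needed |
| Convergence factor | no explicit bound | $\le1-(1-s)\lambda_{\min}/16$ |
| Optimality of the range | not addressed | exact for integer $\Lambda$ |

Three tools in the proof come from earlier work. Monotonicity of the quadratic parameters is used as in [5,9]. Our reduction from edges to nodes is of Ihara–Bass type; Watanabe and Fukumizu [8] connected such formulas with belief propagation. We locate non-real eigenvalues by separating the real and imaginary parts of a quadratic form, as Kotani and Sunada [3] did for graph zeta functions. The main new step is the matrix inequality of Lemma 2, which holds on irregular graphs all the way down to the threshold.

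## 2 Min-Sum-Min Message-Passing

This section recalls the algorithm of [9] and gives a condition under which all its minimizations are well posed.

### 2.1 Message-Passing Framework

Let $G=(V,E)$ be the graph of nonzero off-diagonal entries of $J$, and let $N(j)$ be the set of neighbors of $j$. Isolated nodes decouple from (1), so we assume there are none. Throughout,
$$0<s<1,\qquad a=1-s,\qquad b_{ij}=aJ_{ij}\quad(i\ne j).$$

For each ordered pair of neighbors, the algorithm stores an estimate $\hat x_j^{i,(t)}$ of $x_j^*$ and a message
$$m_{ji}^{(t)}(x_i)=-\tfrac12b_{ij}^2\gamma_{ji}^{(t)}x_i^2+z_{ji}^{(t)}x_i .$$
Put
$$\psi_{ji}^{(t)}(x_j)=a\big(\tfrac12x_j^2-h_jx_j\big)+\tfrac s2\big(x_j-\hat x_j^{i,(t)}\big)^2+\sum_{v\in N(j)\setminus i}m_{vj}^{(t)}(x_j).$$
Up to a constant, the new message $m_{ji}^{(t+1)}(x_i)$ is the minimum over $x_j$ of $\psi_{ji}^{(t)}(x_j)+b_{ij}x_ix_j$. The two new estimates on the edge $(i,j)$ jointly minimize $\psi_{ji}^{(t)}(x_j)+\psi_{ij}^{(t)}(x_i)+b_{ij}x_ix_j$. These are the rules (13) and (11) of [9], applied synchronously on all edges. We call the algorithm *well defined* if all the minimized functions are strictly convex.

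As in [9], we take $\gamma^{(0)}=0$. The initial estimates and linear parameters are arbitrary.

### 2.2 Message-Updating Expressions

Carrying out the minimizations gives
$$\frac1{\gamma_{ji}^{(t+1)}}=1-\sum_{v\in N(j)\setminus i}b_{vj}^2\gamma_{vj}^{(t)},\tag{3}$$
$$\frac{\hat x_j^{i,(t+1)}}{\gamma_{ji}^{(t+1)}}+b_{ij}\hat x_i^{j,(t+1)}=ah_j+s\hat x_j^{i,(t)}-\sum_{v\in N(j)\setminus i}z_{vj}^{(t)}.\tag{4}$$
The parameter $z_{ji}^{(t+1)}$ equals $b_{ij}\gamma_{ji}^{(t+1)}$ times the right side of (4). Hence, for $t\ge1$,
$$z_{ij}^{(t)}=b_{ij}\hat x_i^{j,(t)}+b_{ij}^2\gamma_{ij}^{(t)}\hat x_j^{i,(t)}.\tag{5}$$
Equation (5) also holds at $t=0$ if everything is initialized to zero.

### 2.3 Well-Posedness of the Updates

Choose numbers $0<\beta\le1\le\theta$ such that
$$|J_{ij}|\le\beta\quad(i\ne j),\qquad \sum_{i\in N(j)}J_{ij}^2\le\theta\quad(j\in V).\tag{6}$$
The choice $\beta=1$ is always possible, since $J$ is positive definite. Our basic condition on $s$ is
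$$\frac s{1-s}\ \ge\ \Phi(\theta,\beta):=\frac{(4\theta-1)(\theta+\beta)}{2\theta+\beta}.\tag{7}$$
With $r=2\theta+\beta$, direct expansion shows that
$$1+\Phi(\theta,\beta)=r+\frac{\theta-\beta^2}{r}.\tag{8}$$

Increasing $\theta$ preserves (6), and $\Phi$ is continuous and unbounded in $\theta$. In the proofs of Lemmas 1–3 and Theorem 1 we may therefore assume that *equality* holds in (7). Define
$$c=\frac\beta r,\qquad \tau=\frac\theta{r^2},\qquad g=\frac1{ar},\qquad U=\frac43c^2 .$$
By (8), $g=1+\tau-c^2\ge1$, so $a\le1/r<1/2$. Also $1-c=2\theta/r\ge2/r$. It follows that
$$c\le\frac13,\qquad 2r\tau=1-c,\qquad \frac1{2r}\le\frac{1-c}4,\qquad \tau\le\frac{(1-c)^2}4,\tag{9}$$
$$|b_{ij}|\le a\beta\le\frac13,\qquad a(1+\beta)\le\frac{1+\beta}{2+\beta}\le\frac23.\tag{10}$$

Next, set $\pi_{ij}=J_{ij}^2/\theta$, $\nu_{ij}=J_{ij}^2/\beta^2$ and $\sigma_{ij}^{(t)}=\gamma_{ij}^{(t)}/g$. Then
$$\sum_{i\in N(j)}\pi_{ij}\le1,\qquad \nu_{ij}\le1,\qquad g^2b_{ij}^2=\tau\pi_{ij}=c^2\nu_{ij},$$
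and (3) becomes
$$\frac1{\sigma_{ji}^{(t+1)}}=g-\tau\sum_{v\in N(j)\setminus i}\pi_{vj}\sigma_{vj}^{(t)}.\tag{11}$$

**Lemma 1.** *Under (6) and (7), the algorithm is well defined. The vector $\gamma^{(t)}$ increases to a limit $\gamma$ with $1\le\gamma_{ij}\le g(1+U)$ and $|b_{ij}|\gamma_{ij}<1$.*

*Proof.* By (9),
$$4\big(c^2+\tau(1+U)\big)\le4c^2+(1-c)^2(1+U)=1-c\Big(2-5c-\tfrac43c(1-c)^2\Big)\le1,$$
where we used $5c\le5/3$ and $c(1-c)^2\le1/4$. Consequently,
$$(1+U)(1-c^2-\tau U)-1=U\big(1-c^2-\tau(1+U)\big)-c^2\ge\tfrac34U-c^2=0 .$$
If all $\sigma_{ij}^{(t)}$ lie in $[0,1+U]$, the right side of (11) is at least $1-c^2-\tau U\ge1/(1+U)$. This box is therefore invariant.

The update preserves order on the box, and it maps $\gamma^{(0)}=0$ to the all-one vector. So $\gamma^{(t)}$ increases and converges. Finally, $|b_{ij}|\gamma_{ij}\le c(1+U)<1$, which makes every $2\times2$ Hessian in (4) positive definite. □

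## 3 Convergence of the Min-Sum-Min Algorithm

We first write the error recursion in matrix form. We then prove an inequality for its limiting coefficients and use it to locate all eigenvalues.

### 3.1 Vector Form of the Updates

Index edge vectors by ordered pairs $ji$ of neighbors, and let $\hat x^{(t)}$ have entries $\hat x_j^{i,(t)}$. The matrix $S$ copies node values to edges: $(S\xi)_{ji}=\xi_j$. Let $M_t$ and $Z_t$ be symmetric and block diagonal, with the following blocks in the coordinates $(ji,ij)$:
$$M_t:\ \begin{pmatrix}1/\gamma_{ji}^{(t)}&b_{ij}\\ b_{ij}&1/\gamma_{ij}^{(t)}\end{pmatrix},\qquad Z_t:\ \begin{pmatrix}b_{ij}^2\gamma_{ij}^{(t)}&b_{ij}\\ b_{ij}&b_{ij}^2\gamma_{ji}^{(t)}\end{pmatrix}.$$
Whenever (5) holds, (4) reads
$$M_{t+1}\hat x^{(t+1)}=aSh+(sI+Z_t-SS^\top Z_t)\hat x^{(t)} .$$
An entrywise check using (3) gives $M_{t+1}S-(sI+Z_t-SS^\top Z_t)S=aSJ$. The error $e^{(t)}=\hat x^{(t)}-Sx^*$ thus satisfies
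$$e^{(t+1)}=T_te^{(t)},\qquad T_t=M_{t+1}^{-1}(sI+Z_t-SS^\top Z_t).\tag{12}$$

Denote the limits of $M_t,Z_t,T_t$ by $M,Z,T$. Up to similarity, $T$ is the matrix whose spectral radius is studied in [9, Theorem 1]. Define
$$p_j=1-\sum_{i\in N(j)}b_{ij}^2\gamma_{ij}\le1,\qquad P=\operatorname{diag}(p_j),$$
and let $\Delta$ be the diagonal edge matrix with entry $p_j-s$ at position $ji$. The fixed-point form of (3) gives
$$M=Z+\Delta+sI,\qquad P-sI+S^\top ZS=aJ,\qquad T=I-M^{-1}(\Delta+SS^\top Z).\tag{13}$$

### 3.2 A Matrix Inequality

**Lemma 2.** *Under (6) and (7), we have $p_j-s>a/2$ for all $j$, and*
$$S^\top Z\Delta^{-1}ZS\preceq P.\tag{14}$$

*Proof.* We measure how far the quadratic parameters exceed the reference value $g$. Let $\sigma_{ij}=\gamma_{ij}/g$, and put
$$\varphi_{ij}=\max(\sigma_{ij}-1,0),\qquad u_j=\sum_{i\in N(j)}\pi_{ij}\varphi_{ij}.$$
By Lemma 1, both quantities lie in $[0,U]$.

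*Step 1: local bounds.* Since $\sum_i\pi_{ij}\sigma_{ij}\le1+u_j$,
$$gp_j\ge g-\tau(1+u_j)=1-c^2-\tau u_j.\tag{15}$$
Likewise $g(p_j-s)\ge ga-\tau(1+u_j)$. Multiply this by $2r$, and use $2rg=2/a$ and (9). The result is
$$p_j-s\ge\frac a2\big(1+c-(1-c)u_j\big)=\alpha_j+\alpha_j',$$
where
$$\alpha_j=\frac a2\Big(1+\frac{u_j}2\Big),\qquad \alpha_j'=\frac a2(c-qu_j),\qquad q=\frac32-c .$$
We have $qu_j\le2c^2<c$. Hence $\alpha_j'>0$ and $p_j-s>a/2$.

Equation (11) also gives
$$1/\sigma_{ij}\ge g-\tau(1-\pi_{ij}+u_i)=1-c^2(1-\nu_{ij})-\tau u_i .$$
When $\varphi_{ij}>0$, it equals $\sigma_{ij}(1-1/\sigma_{ij})$. Therefore
$$\varphi_{ij}\le(1+U)\big(c^2(1-\nu_{ij})+\tau u_i\big).\tag{16}$$

*Step 2: reduction to one node.* For real $\xi$, we have $(ZS\xi)_{ji}=b_{ij}\xi_i+b_{ij}^2\gamma_{ij}\xi_j$. By the Cauchy–Schwarz inequality,
$$\frac{(ZS\xi)_{ji}^2}{p_j-s}\le\frac{b_{ij}^2\xi_i^2}{\alpha_j}+\frac{b_{ij}^4\gamma_{ij}^2\xi_j^2}{\alpha_j'} .$$
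Sum over all ordered pairs and collect the coefficient of $\xi_j^2$. We see that (14) follows if, for each $j$,
$$\sum_{i\in N(j)}\frac{b_{ij}^2}{\alpha_i}+\sum_{i\in N(j)}\frac{b_{ij}^4\gamma_{ij}^2}{\alpha_j'}\le p_j .$$
Fix $j$ and write $u=u_j$. All sums below run over $i\in N(j)$. Multiplying by $g/(1-c)$ and using (9) and (15), we find that it suffices to prove
$$\sum\frac{\pi_{ij}}{1+u_i/2}+\frac{c^2\sum\pi_{ij}\nu_{ij}\sigma_{ij}^2}{c-qu}\le1+c-\frac u{2r}.\tag{17}$$

*Step 3: proof of (17).* Define
$$\ell=1-\sum\pi_{ij}\nu_{ij}\ge0,\qquad K=\sum\pi_{ij}\frac{u_i}{2+u_i}\le\frac U2 .$$
The first sum in (17) is at most $1-K$. Since $\sigma_{ij}^2\le1+(2+U)\varphi_{ij}$, the second sum is at most $1-\ell+(2+U)u$. So (17) follows from
$$c(1-\ell)+c(2+U)u\le\Big(1-\frac{qu}c\Big)\Big(c+K-\frac u{2r}\Big).$$
Expand the right side and drop its nonnegative term $qu^2/(2rc)$. It remains to show that
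$$Cu\le c\ell+K,\qquad\text{where}\quad C=c(2+U)+q+\frac1{2r}+\frac{qK}c.\tag{18}$$

By (9) and $K\le2c^2/3$,
$$C\le\frac74(1+c)+\frac23c^2(2c-1)\le\frac74(1+c).$$
Averaging (16) with the weights $\pi_{ij}$ gives
$$u\le(1+U)\big(c^2\ell+\tau(2+U)K\big).$$
Thus (18) holds provided that $C(1+U)c\le1$ and $C(1+U)(2+U)\tau\le1$. For the first inequality,
$$C(1+U)c\le\frac73\cdot\frac{31}{27}\cdot\frac13=\frac{217}{243}<1 .$$
For the second, note that $(1+U)(1+U/2)\le1+2U\le1+c$. Hence
$$C(1+U)(2+U)\tau\le\frac74(1+c)\cdot2(1+c)\cdot\frac{(1-c)^2}4=\frac78(1-c^2)^2<1 .$$
This proves (18), and with it (14). □

### 3.3 Convergence Analysis

We begin by comparing $M$ with $\Delta$. Since $\gamma_{ij}\ge1$, (10) gives $M\preceq\frac43I$. It also gives $Z\succeq-a\beta I$, and then (13) and (10) yield $M\succeq\Delta+\frac13I$. By Lemma 2, $\frac a2I\prec\Delta\preceq aI$. Therefore
$$\Big(1+\frac1{3a}\Big)\Delta\preceq M\preceq\frac8{3a}\Delta.\tag{19}$$

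Put $\kappa=3a/(1+3a)$, so that $a\le\kappa<1$, and let $\mathcal I=[-\kappa,-3a/8]$. For complex $\mu\notin\mathcal I$, the matrix $\Delta+\mu M$ is invertible by (19). We may then define
$$H(\mu)=aJ+\mu P-\mu S^\top Z(\Delta+\mu M)^{-1}ZS .$$

**Lemma 3.** *Assume (6) and (7), and let $\mu\notin\mathcal I$. Then $1+\mu$ is an eigenvalue of $T$ if and only if $H(\mu)$ is singular.*

*Proof.* Let $Q=(1+\mu)P-sI$. This matrix is invertible, because $(p_j-s)/p_j\in(a/2,a]$. By (13),
$$(\Delta+\mu M)S=SQ+\mu ZS .$$
For a node vector $\xi$, the unique solution of $(\Delta+\mu M)x=SQ\xi$ is therefore
$$x=S\xi+y,\qquad y=-\mu(\Delta+\mu M)^{-1}ZS\xi.\tag{20}$$
For this $x$, (13) gives
$$Q\xi+S^\top Zx=(aJ+\mu P)\xi+S^\top Zy=H(\mu)\xi.\tag{21}$$

The eigenvalue equation is $(\Delta+\mu M)x=-SS^\top Zx$. Given an eigenvector $x$, take $\xi=-Q^{-1}S^\top Zx$. Then (20) holds, so $\xi\ne0$, and $H(\mu)\xi=0$ by (21). Conversely, suppose $H(\mu)\xi=0$ with $\xi\neq0$, and define $x$ by (20). Then $S^\top Zx=-Q\xi\ne0$, so $x$ is an eigenvector. □

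We now bound an arbitrary eigenvalue $1+\mu$ of $T$. Note that $\lambda_{\min}\le1$, since $J$ has unit diagonal.

**Non-real eigenvalues.** Take $\xi\ne0$ with $H(\mu)\xi=0$, and take $y$ as in (20). We use the superscript $\mathsf H$ for the conjugate transpose. From $(\Delta+\mu M)y=-\mu ZS\xi$ we obtain
$$\xi^{\mathsf H}S^\top Zy=-y^{\mathsf H}\Delta y/\bar\mu-y^{\mathsf H}My .$$
Multiplying (21) by $\xi^{\mathsf H}$ then gives
$$\big(a\xi^{\mathsf H}J\xi-y^{\mathsf H}My\big)+\mu\big(\xi^{\mathsf H}P\xi-|\mu|^{-2}y^{\mathsf H}\Delta y\big)=0 .$$
Both brackets are real and $\mu$ is not, so both vanish:
$$y^{\mathsf H}\Delta y=|\mu|^2\xi^{\mathsf H}P\xi,\qquad y^{\mathsf H}My=a\xi^{\mathsf H}J\xi.\tag{22}$$

Let $B=\Delta^{-1/2}M\Delta^{-1/2}$. By (20), the first identity in (22) and Lemma 2,
$$\big\|(I+\mu B)^{-1}\Delta^{-1/2}ZS\xi\big\|^2=\xi^{\mathsf H}P\xi\ge\big\|\Delta^{-1/2}ZS\xi\big\|^2 .$$
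The middle term is positive, so some eigenvalue $\omega$ of the symmetric matrix $B$ satisfies $|1+\mu\omega|\le1$. Equivalently, $2\operatorname{Re}\mu\le-\omega|\mu|^2$. Since $\omega\ge1+1/(3a)$ by (19),
$$|1+\mu|^2\le1-\frac{|\mu|^2}{3a}.$$
On the other hand, (19) and (22) give
$$a\lambda_{\min}\|\xi\|^2\le y^{\mathsf H}My\le\frac8{3a}|\mu|^2\|\xi\|^2 .$$
Together these yield $|1+\mu|^2\le1-a\lambda_{\min}/8$. Hence $|1+\mu|\le1-a\lambda_{\min}/16$.

**Real eigenvalues.** Here we assume in addition that $a\lambda_{\max}\le2s$. There are four cases.

1. If $\mu\ge0$, then $(\Delta+\mu M)^{-1}\preceq\Delta^{-1}$. Lemma 2 gives $H(\mu)\succeq aJ\succ0$, so this case does not occur.
2. If $-3a/8<\mu<0$, then $\Delta+\mu M\succ0$, and $H(\mu)\succeq aJ+\mu P\succeq(a\lambda_{\min}+\mu)I$. Singularity of $H(\mu)$ forces $0<1+\mu\le1-a\lambda_{\min}$.
3. If $\mu\in\mathcal I$, then $0<1+\mu\le1-3a/8$.
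4. If $\mu<-\kappa$, then $\Delta+\mu M\prec0$, and $H(\mu)\preceq aJ+\mu P$. Since $p_j>1-a/2$, singularity forces
$$|\mu|\le\frac{a\lambda_{\max}}{1-a/2}\le\frac{2(1-a)}{1-a/2}\le2-a .$$
As $\kappa\ge a$, this gives $|1+\mu|\le1-a$.

We have shown that $\rho(T)\le1-a\lambda_{\min}/16$. For any $\epsilon>0$, choose a norm in which $\|T\|<\rho(T)+\epsilon$. The same bound holds for $T_t$ when $t$ is large. By (12), $\limsup_t\|e^{(t)}\|^{1/t}\le\rho(T)$. This completes the proof of our main result.

**Theorem 1.** *Let $J$ be positive definite with unit diagonal, and let (6) hold with $0<\beta\le1\le\theta$. Suppose that $s\in(0,1)$ satisfies*
$$\frac s{1-s}\ \ge\ \max\Big\{\frac{(4\theta-1)(\theta+\beta)}{2\theta+\beta},\ \frac{\lambda_{\max}}2\Big\}.\tag{23}$$
*Then the min-sum-min algorithm with $\gamma^{(0)}=0$ is well defined. For every $h$ and all initial estimates and linear parameters, it converges to the optimal solution, and*
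$$\limsup_{t\to\infty}\|\hat x^{(t)}-Sx^*\|^{1/t}\le\rho(T)\le1-\frac{(1-s)\lambda_{\min}}{16}.$$

**Corollary 1.** *Let $J$ be positive definite with unit diagonal, and let $\Lambda\ge\max(2,\lambda_{\max})$. The conclusions of Theorem 1 hold for every $s\in[s_*(\Lambda),1)$. At $s=s_*(\Lambda)$, the asymptotic convergence factor is at most $1-\lambda_{\min}/(32\Lambda)$.*

*Proof.* Since $J^2\preceq\Lambda J$, we have $1+\sum_{i\in N(j)}J_{ij}^2=(J^2)_{jj}\le\Lambda$. Thus (6) holds with $\beta=1$ and $\theta=\Lambda-1$. For $\Lambda\ge2$,
$$\Phi(\Lambda-1,1)=\frac{\Lambda(4\Lambda-5)}{2\Lambda-1}\ge\Lambda .$$
So (23) reduces to (7), which is the condition $s\ge s_*(\Lambda)$. The last claim follows from $1-s_*(\Lambda)>1/(2\Lambda)$. □

*Remark 1.* For each individual matrix satisfying (6) and (7), the second term in (23) is needed for $\rho(T)<1$, up to an additive $5/2$. Indeed, suppose that $s/(1-s)\le(\lambda_{\max}-5)/2$, that is, $a\lambda_{\max}\ge2+3a$. By (19), $2M-\Delta\succeq\frac2{3a}\Delta$. Lemma 2 then gives $H(-2)\succeq aJ-(2+3a)I$, so $H(-2)$ has a nonnegative eigenvalue. As in case 4, $H(\mu)\preceq aJ+\mu P\prec0$ for very negative $\mu$. Hence $H(\mu)$ is singular for some $\mu\le-2$, and $T$ has an eigenvalue at most $-1$.

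## 4 Choice of the Weighting Factor $s$

We now show that the first term in (23) cannot be lowered in general. We then compare our range of $s$ with the walk-summable range used in [9].

### 4.1 Divergence Below the Threshold

**Theorem 2.** *Let $d$ be a positive integer, let $0<\beta\le1$, and assume $\theta=d\beta^2\ge1$. Let $s\in(0,1)$ satisfy $s/(1-s)<\Phi(\theta,\beta)$. Then there is a positive definite matrix $J$ with unit diagonal that satisfies (6) and*
$$\lambda_{\max}<1+d\beta,\qquad \rho(\bar R)<1+2d\beta,$$
*and that has the following property. For $h=\mathbf 1$ and zero initialization, the algorithm is well defined and $\gamma^{(t)}$ converges, but $\|\hat x^{(t)}\|$ grows exponentially.*

*Proof.* *Step 1: parameters.* The continuous function $y\mapsto\Phi(dy^2,y)$ vanishes at $y=1/(2\sqrt d)$. So it takes the value $s/(1-s)$ at some $\beta_0\in(1/(2\sqrt d),\beta)$. Put
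$$c_0=\frac1{1+2d\beta_0},\qquad \chi(x)=\frac x{1+(d-1)x^2}.$$
Identity (8) gives $a\beta_0=\chi(c_0)$. Moreover, $dc_0^2<1$ and $d\beta_0c_0<1/2$, and $\chi$ is strictly increasing on $[0,1/\sqrt d]$.

Choose $c_1$ slightly larger than $c_0$, and set $\beta_1=\chi(c_1)/a$. We can arrange that
$$\beta_0<\beta_1<\beta,\qquad dc_1^2<1,\qquad d\beta_1c_1<1,\qquad c_1>\frac1{1+2d\beta_1}.\tag{24}$$
Write $b=a\beta_1$ and $\gamma_1=c_1/b$. Then $\gamma_1$ is a fixed point of the convex increasing map $x\mapsto1/(1-(d-1)b^2x)$. The derivative there is $(d-1)c_1^2<1$, so $\gamma_1$ is the least fixed point. We also define
$$p=1-dbc_1=\frac{b(1-c_1^2)}{c_1},\qquad D=p-s=b\Big(\frac1{\beta_1}-dc_1\Big)>0 .$$

*Step 2: the matrix.* Take $m+1$ blocks of $d+1$ nodes each, and let $k=m(d+1)$. For distinct nodes, set $J_{ij}=\beta_1$ within a block and $J_{ij}=-\varepsilon$ across blocks, where
$$\varepsilon=\frac{1+d\beta_1-1/m}k .$$
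The eigenvalues of $J$ are:

- $1-\beta_1$, on vectors that sum to zero in each block;
- $1+d\beta_1+(d+1)\varepsilon$, on block-constant vectors with total sum zero;
- $1/m$, on the vector $\mathbf 1$.

The off-diagonal entries of each row have sum of squares $d\beta_1^2+k\varepsilon^2$, and $\rho(\bar R)=d\beta_1+k\varepsilon$. As $m\to\infty$, both $\varepsilon$ and $k\varepsilon^2$ tend to zero. Hence $J$ satisfies all the stated bounds for large $m$.

*Step 3: quadratic parameters.* By symmetry, $\gamma^{(t)}$ takes one value $\gamma_{\rm in}^{(t)}$ within blocks and one value $\gamma_{\rm out}^{(t)}$ across blocks. Recursion (3) becomes
$$1/\gamma_{\rm in}^{(t+1)}=1-(d-1)b^2\gamma_{\rm in}^{(t)}-ka^2\varepsilon^2\gamma_{\rm out}^{(t)},$$
$$1/\gamma_{\rm out}^{(t+1)}=1-db^2\gamma_{\rm in}^{(t)}-(k-1)a^2\varepsilon^2\gamma_{\rm out}^{(t)} .$$
For each small $\zeta>0$, the box $[0,\gamma_1+\zeta]\times[0,2/p]$ is invariant once $m$ is large. Both sequences therefore increase to limits $\gamma_{\rm in}$ and $\gamma_{\rm out}$.

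Dropping the last term of the first recursion shows that $\gamma_{\rm in}\ge\gamma_1$. Thus $\gamma_{\rm in}\to\gamma_1$ and $\gamma_{\rm out}\to1/p$ as $m\to\infty$. For large $m$ we have $b\gamma_{\rm in}<1$ and $a\varepsilon\gamma_{\rm out}<1$. The algorithm is then well defined, and (12) and (13) apply.

*Step 4: the error never vanishes.* Let $\mathcal L$ be the plane of edge vectors that take one value within blocks and one value across blocks. It contains $e^{(0)}=-m\mathbf 1$ and is invariant under every $T_t$. In these two coordinates,
$$SS^\top=\begin{pmatrix}d&k\\ d&k\end{pmatrix},\qquad Z_t=\operatorname{diag}(w_t,w_t'),$$
where $w_t=b+b^2\gamma_{\rm in}^{(t)}$ and $w_t'=-a\varepsilon+a^2\varepsilon^2\gamma_{\rm out}^{(t)}$.

Put $L=a+db$. As $m\to\infty$, we have $w_t'\to0$ and $kw_t'\to-L$, uniformly in $t$. Hence, on $\mathcal L$,
$$\det(sI+Z_t-SS^\top Z_t)=s(s+w_t)+Lw_t+s(L-dw_t)+o(1),$$
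again uniformly in $t$. Here $L-dw_t\ge a-db^2\gamma_{\rm in}$, and this lower bound tends to $D>0$. For large $m$, every $T_t$ is therefore invertible on $\mathcal L$. So $e^{(t)}\ne0$ for all $t$.

*Step 5: the limit expands.* Let $w,w'$ be the limits of $w_t,w_t'$ as $t\to\infty$. Let $p_m$ be the common value of the $p_j$, and put $D_m=p_m-s$. On $\mathcal L$, (13) gives
$$I-T=\begin{pmatrix}p_m+w&0\\0&p_m+w'\end{pmatrix}^{-1}\begin{pmatrix}D_m+dw&kw'\\ dw&D_m+kw'\end{pmatrix}.$$
As $m\to\infty$, we have $p_m\to p$, $D_m\to D$ and $w\to w_*:=b(1+c_1)$.

Applying the second identity of (13) to $\mathbf 1$ gives $D_m+dw+kw'=a/m$. The second factor above thus has determinant $D_ma/m$, and so $\det(I-T)>0$ for large $m$. Further,
$$\operatorname{tr}(I-T)\ \longrightarrow\ \frac{D+dw_*}{p+w_*}-\frac{dw_*}p=\frac{Dp-dw_*^2}{p(p+w_*)} .$$
By the last inequality in (24),
$$Dp-dw_*^2=\frac{b^2(1+c_1)}{c_1}\Big(\frac{1-c_1}{\beta_1}-2dc_1\Big)<0 .$$

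Fix a large $m$. The real $2\times2$ matrix $I-T$ has positive determinant and negative trace. Both eigenvalues of $T$ on $\mathcal L$ therefore have real part greater than 1. In a suitable norm on $\mathcal L$, the norms $\|T_t^{-1}\|$ are bounded by a constant less than 1 for all large $t$. Since $e^{(t)}$ never vanishes, it grows exponentially. □

Taking $\beta=1$ and $d=\Lambda-1$, and combining with Corollary 1, gives an exact characterization.

**Corollary 2.** *Let $\Lambda\ge2$ be an integer and let $s\in(0,1)$. The min-sum-min algorithm with zero initialization converges for every $h$ and every positive definite $J$ with unit diagonal and $\lambda_{\max}\le\Lambda$ if and only if $s\ge s_*(\Lambda)$.*

For example, the thresholds for $\Lambda=2,3,4$ are $2/3$, $21/26$ and $44/51$.

*Remark 2.* If $\beta\ge1/2$ in Theorem 2, then (8) gives $(1+d\beta)/2<\Phi(\theta,\beta)$. For $s$ just below the threshold, the divergent example then meets every hypothesis of Theorem 1 except (7). For non-integer $\Lambda>2$, our results place the optimal threshold between $s_*(\lfloor\Lambda\rfloor)$ and $s_*(\Lambda)$. We do not determine it there, or for $\Lambda<2$.

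### 4.2 Comparison with Walk-Summability

The matrix $J_s$ is walk-summable exactly when $(1-s)\rho(\bar R)<1$. This condition is not sufficient for convergence. Apply Theorem 2 with $d=2$, $\beta=1$ and $s=4/5$, noting that $4<\Phi(2,1)=21/5$. The resulting matrix has $\rho(\bar R)<5$. Thus $J_s$ is walk-summable, yet the algorithm diverges.

The condition is not necessary either. Let $W$ be a Hadamard matrix of order $k$, and let
$$J=I+\frac1{2\sqrt k}\begin{pmatrix}0&W\\ W^\top&0\end{pmatrix}.$$
Its eigenvalues are $1/2$ and $3/2$, while $\rho(\bar R)=\sqrt k/2$. The analysis of [9] requires $1-s<2/\sqrt k$. Corollary 1 allows $s=2/3$ for every $k$, with a bound on the convergence factor that does not depend on $k$.

## 5 Conclusion

We have replaced the requirement that $s$ be sufficiently close to 1 by an explicit condition. For positive definite matrices with unit diagonal and $\lambda_{\max}\le\Lambda$, where $\Lambda\ge2$, the min-sum-min algorithm converges linearly for all $s\in[s_*(\Lambda),1)$. This range is the largest possible when $\Lambda$ is an integer. The weighting factor can therefore be fixed in advance from an upper bound on $\lambda_{\max}$. The exact threshold at non-integer $\Lambda$ remains open.

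## References

1. Johnson, J.K., Bickson, D., Dolev, D.: Fixing convergence of Gaussian belief propagation. In: IEEE International Symposium on Information Theory (2009)
2. Kamper, F., du Preez, J.A., Steel, S.J., Wagner, S.: Regularized Gaussian belief propagation. Statistics and Computing 28 (2018)
3. Kotani, M., Sunada, T.: Zeta functions of finite graphs. J. Math. Sci. Univ. Tokyo 7, 7–25 (2000)
4. Malioutov, D.M., Johnson, J.K., Willsky, A.S.: Walk-sums and belief propagation in Gaussian graphical models. J. Mach. Learn. Res. 7, 2031–2064 (2006)
5. Moallemi, C.C., Van Roy, B.: Convergence of min-sum message passing for quadratic optimization. IEEE Trans. Inf. Theory 55(5), 2413–2423 (2009)
6. Ruozzi, N., Tatikonda, S.: Message-passing algorithms for quadratic minimization. J. Mach. Learn. Res. 14, 2287–2314 (2013)
7. Watanabe, Y.: Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381 (2026)
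8. Watanabe, Y., Fukumizu, K.: Graph zeta function in the Bethe free energy and loopy belief propagation. In: Advances in Neural Information Processing Systems, vol. 22 (2009)
9. Zhang, G., Heusdens, R.: Convergence of min-sum-min message-passing for quadratic optimization. In: ECML PKDD 2014, Part III. LNCS, vol. 8726, pp. 353–368. Springer (2014)
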